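\documentclass[11pt]{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage{fullpage,times}
\usepackage{xspace}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cH}{\mathcal{H}}
\newcommand{\EE}[1]{\mathbb{E}\left[#1\right]}
\newcommand{\I}[1]{\mathbb{I}\left[#1\right]}
\newcommand{\hell}{\hat{\ell}}
\newcommand{\ExpThree}{\texttt{Exp3}\xspace}
\newcommand{\adaexp}{\texttt{DAda-Exp3}\xspace}
\newcommand{\dedaexp}{\texttt{DeDa-Exp3}\xspace}

\title{Accounting for Delays in Adversarial Multi-Armed Bandits:\\ A Shorter Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the theorem of Gy\"orgy and Joulani that bounds the regret of \ExpThree under arbitrary delays and arbitrary non-increasing step sizes. With $K$ arms, horizon $T$ and total delay $D$, it yields regret $3\sqrt{\log(K)(TK+D)}$ without prior knowledge of $T$ or $D$. We prove the theorem, with the same hypotheses and constants, in half a page and without quoting any regret bound. The proof has no auxiliary learner, regularizer or drift term. A single use of the mean value theorem shows that each round raises the soft-minimum potential by at least the loss suffered, discounted by the estimates still pending on the arm played. The same inequality gives short proofs of a high-probability bound and of a data-adaptive bound. The latter is proved for a simpler tuning than that of Gy\"orgy and Joulani, and an example shows that it fails for the tuning in their preprint.
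\end{abstract}

\section{Introduction}

In a bandit problem with delayed feedback, a learner repeatedly picks one of $K$ arms and finds out the loss of that arm only some rounds later. It therefore has to act while several of its earlier choices are unresolved, and the question is how much this costs.

For adversarial losses, $T$ rounds and a constant delay $d$, \citet{CGM19} showed that \ExpThree \citep{ACFS02} has regret of order $\sqrt{(K+d)T\log(K)}$. \citet{TCS19} allowed the delays to vary and replaced $dT$ by the total delay $D$, given some advance information about the delays. \citet{ZS20} needed no such information, and reached the optimal order $\sqrt{KT}+\sqrt{D\log(K)}$ with a hybrid regularizer. \citet{GJ20}, abbreviated GJ below, then showed that \ExpThree itself adapts to unknown delays.\footnote{All statement numbers and comments concerning GJ refer to their arXiv preprint of October 2020.} Their main theorem (GJ, Theorem~3.1) covers every non-increasing sequence of step sizes that can be computed from the observed feedback.

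To our knowledge, GJ's proof is still the simplest one for this theorem. It introduces an imaginary learner who sees each loss estimate before acting, bounds that learner's regret by a general theorem on follow-the-regularized-leader (FTRL), and then estimates the drift between the two learners. The more general analyses of \citet{HC22} and \citet{HZLRC23} keep this decomposition. Other analyses follow the weights in the order in which feedback arrives \citep{TCS19,BZCBB21,LCH26}. They must then compare the distribution from which an arm was drawn with the one in use when its loss is received.

\subsection{Contributions}

\begin{itemize}
\item We give a shorter, self-contained proof of GJ's main theorem, exactly as they state it (Section~\ref{sec:main}). This is the purpose of the paper. The proof reduces to inequality \eqref{eq:key}, which holds on every sample path and in which the delays enter through one scalar discount per round.
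\item The same argument gives a high-probability bound (Section~\ref{sec:hp}). It implies GJ's Theorem~4.1 whenever the step sizes depend only on the delays, as they do in all of GJ's applications of that theorem. For loss-dependent step sizes, one term of our bound is weaker than theirs.
\item It also gives, in a few lines, the data-adaptive bound stated in GJ's Theorem~6.2 (Section~\ref{sec:data}). Here we change the algorithm: our tuning needs neither implicit exploration nor advance knowledge of the delays. Some change is necessary, because the stated bound is false for their algorithm (Appendix~\ref{app:example}).
\end{itemize}

The tools are not new. The potential and its monotonicity in the step size are classical \citep{ACFS02,BC12,REGK14}, and \citet{ZS20} also argue with potentials under delays. Two observations are taken from GJ. First, missing estimates can only enlarge the normalizing sum of the weights (their Eq.~(7)). Second, an action cannot influence the learner while its feedback is missing. Our contribution is to apply these directly to the increments of the potential, which makes the rest of their argument unnecessary.

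\subsection{Notation}

We write $[n]=\{1,\dots,n\}$, and $\I{\cdot}$ for an indicator. For scalars or vectors, $a_{1:t}=a_1+\dots+a_t$ and $a_{1:0}=0$. Inequalities between vectors are coordinatewise.

\section{Problem formulation}
\label{sec:problem}

There are $K\ge2$ arms. Loss vectors $\ell_t\in[0,1]^K$ and integer delays $0\le d_t\le T-t$, for $t\in[T]$, are fixed before play starts. In round $t$ the learner draws an arm $A_t$ from a distribution $p_t$, and it is told $\ell_{t,A_t}$ at the end of round $t+d_t$. Its regret against an arm $A^\star$ is
\[
R_T(A^\star)=\sum_{t=1}^T\left(\EE{\ell_{t,A_t}}-\ell_{t,A^\star}\right).
\]

\paragraph{Definitions.}
The rounds pending at time $t$ form the set $O_t=\{s<t: s+d_s\ge t\}$, of size $\tau_t$. Round $t$ is itself pending during $D_t=\{t+1,\dots,t+d_t\}$. Thus $s\in O_t$ exactly when $t\in D_s$, and the total delay is $D=d_{1:T}=\tau_{1:T}$. The largest delay is $d^\star$.

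\paragraph{Loss estimates.}
The learner uses
\[
\hell_{t,i}=\frac{\ell_{t,i}\,\I{A_t=i}}{p_{t,i}+\gamma_t}.
\]
Unless stated otherwise $\gamma_t=0$, so the estimate is unbiased. A positive $\gamma_t$ is known as implicit exploration \citep[see][]{Neu15}. As in GJ, the distribution $p_t$, the parameter $\gamma_t$ and the step size $\eta_t$ are functions of the observed history $\cH_t=\{(s,A_s,\hell_s): s+d_s<t\}$.

We generate $A_t$ from $p_t$ and a seed $\xi_t$, where the seeds are independent and uniform on $[0,1]$. Since $(A_s,\hell_s)$ is a function of $\cH_s$ and $\xi_s$, induction on $t$ shows that
\begin{equation}
\label{eq:seeds}
\cH_t\text{ depends only on the seeds }\xi_s\text{ with }s+d_s<t.
\end{equation}

\section{Delay-adaptive \ExpThree}
\label{sec:main}

The algorithm \adaexp of GJ applies exponential weights to the estimates received so far:
\begin{equation}
\label{eq:alg}
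p_{t,i}=\frac{e^{-\eta_t z_{t,i}}}{\sum_{j}e^{-\eta_t z_{t,j}}},
\qquad z_t=\sum_{s:\,s+d_s<t}\hell_s .
\end{equation}

\begin{theorem}[GJ, Theorem 3.1]
\label{thm:main}
If $\eta_1\ge\dots\ge\eta_T>0$, then for every arm $A^\star$,
\[
R_T(A^\star)\le\EE{\eta_T^{-1}}\log(K)+\sum_{t=1}^T\min\left\{1,\EE{\eta_t(\tau_t+K)}\right\}.
\]
\end{theorem}

\begin{proof}
Define the potential, and the amount pending on the arm played, by
\[
F_t(x)=-\frac1{\eta_t}\log\Big(\frac1K\sum_{j}e^{-\eta_t x_j}\Big),
\qquad
U_t=\big(\hell_{1:t}-z_t\big)_{A_t}=\hell_{t,A_t}+\sum_{s\in O_t}\hell_{s,A_t}.
\]
We have $F_1(0)=0$. Also $F_t\le F_{t+1}$, because $e^{-F_t(x)}$ is the power mean of order $\eta_t$ of the numbers $e^{-x_j}$. Telescoping, and then keeping only the term $j=A^\star$ in $F_T$, gives
\begin{equation}
\label{eq:tele}
\sum_{t=1}^T\left(F_t(\hell_{1:t})-F_t(\hell_{1:t-1})\right)
\le F_T(\hell_{1:T})
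\le\hell_{1:T,A^\star}+\frac{\log(K)}{\eta_T}.
\end{equation}
Only coordinate $A_t$ of $\hell_t$ can be nonzero. By the mean value theorem, for some $x$ with $z_t\le\hell_{1:t-1}\le x\le\hell_{1:t}$,
\begin{equation}
\label{eq:mvt}
F_t(\hell_{1:t})-F_t(\hell_{1:t-1})
=\hell_{t,A_t}\frac{e^{-\eta_t x_{A_t}}}{\sum_j e^{-\eta_t x_j}}
\ge\hell_{t,A_t}\frac{e^{-\eta_t(z_{t,A_t}+U_t)}}{\sum_j e^{-\eta_t z_{t,j}}}
=\hell_{t,A_t}\,p_{t,A_t}\,e^{-\eta_tU_t}.
\end{equation}
Since $\hell_{t,A_t}p_{t,A_t}=\ell_{t,A_t}$, it follows that
\begin{equation}
\label{eq:key}
\sum_{t=1}^T\ell_{t,A_t}\,e^{-\eta_tU_t}\le\hell_{1:T,A^\star}+\frac{\log(K)}{\eta_T}.
\end{equation}
Removing the discount $e^{-\eta_tU_t}$ increases the $t$-th term by at most $\min\{1,\eta_tU_t\}$, and $\hell_{1:T,A^\star}$ has mean $\ell_{1:T,A^\star}$. So it suffices to show that $\EE{\eta_tU_t}\le\EE{\eta_t(\tau_t+K)}$.

For $s\in O_t$, none of $\eta_t$, $A_t$ and $p_s$ depends on $\xi_s$, by \eqref{eq:seeds}. Averaging over $\xi_s$ therefore turns $\eta_t\hell_{s,A_t}$ into $\eta_t\ell_{s,A_t}\le\eta_t$. Averaging over $\xi_t$ turns the remaining term $\eta_t\hell_{t,A_t}$ into $\eta_t\sum_i\ell_{t,i}\le\eta_tK$.
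\end{proof}

The usual tuning now gives the delay-adaptive rate.

\begin{corollary}[GJ, Corollary 3.2]
If $\eta_t=\sqrt{\log(K)/(tK+\tau_{1:t})}$, then $R_T(A^\star)\le3\sqrt{\log(K)(TK+D)}$ for every arm $A^\star$.
\end{corollary}

\begin{proof}
Put $a_t=K+\tau_t$, so that $a_{1:T}=TK+D$. In Theorem~\ref{thm:main}, the first term equals $\sqrt{a_{1:T}\log(K)}$. The sum is at most twice this, since $a_t/\sqrt{a_{1:t}}\le2(\sqrt{a_{1:t}}-\sqrt{a_{1:t-1}})$.
\end{proof}

\begin{remark}[Comparison with GJ's proof]
GJ construct a second sequence of distributions, split the regret around it, identify it as FTRL with a time-varying entropic regularizer, and import a regret theorem for FTRL. All that remains of these steps is the telescoping \eqref{eq:tele}. Their expansion of the drift over arms and pending rounds, evaluated through the joint conditional law of two actions, is replaced by the unbiasedness of one estimate at a time. Their separate bound for the truncation at $1$ is automatic here, since a discount lies in $[0,1]$.
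\end{remark}

\section{A high-probability bound}
\label{sec:hp}

Inequalities \eqref{eq:tele} and \eqref{eq:mvt} hold for any $\gamma_t\ge0$, so they also cover implicit exploration.

\begin{theorem}
\label{thm:hp}
Run \eqref{eq:alg} with $\gamma_t=\eta_t$ and $\eta_1\ge\dots\ge\eta_T\ge\underline{\eta}$, where $\underline{\eta}>0$ is a constant. For every arm $A^\star$ and every $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
\sum_{t=1}^T(\ell_{t,A_t}-\ell_{t,A^\star})
\le\frac{\log(K)}{\eta_T}+\sum_{t=1}^T\eta_t(\tau_t+2K)
+\frac{\underline{\eta}^{-1}+d^\star+2}{2}\log(2/\delta).
\]
\end{theorem}

If the step sizes depend only on the delays, we may take $\underline{\eta}=\eta_T$. This gives GJ's Theorem~4.1, with the coefficient of the first term improved from $3/2$ to $1$. We do not prove the version in which a random $\eta_T$ replaces $\underline{\eta}$.

\begin{proof}
We use the following consequence of Markov's inequality twice. If $(X_n)$ is a finite adapted sequence and each $e^{X_n}$ has conditional mean at most $1$ given the past, then $\sum_nX_n\le\log(2/\delta)$ with probability at least $1-\delta/2$.

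Let $Y_t=\eta_t\big(2/p_{t,A_t}+\sum_{s\in O_t}\hell_{s,A_t}\big)$. Since $p/(p+\eta)\ge e^{-\eta/p}$ and $\hell_{t,A_t}\le1/p_{t,A_t}$, the right side of \eqref{eq:mvt} is at least $\ell_{t,A_t}e^{-Y_t}$. Hence \eqref{eq:tele} gives
\begin{equation}
\label{eq:hp1}
\sum_{t=1}^T\ell_{t,A_t}\le\hell_{1:T,A^\star}+\frac{\log(K)}{\eta_T}+\sum_{t=1}^T\left(1-e^{-Y_t}\right).
\end{equation}

First reveal the seeds in the order of play. The conditional mean of $Y_t$ is $y_t=\eta_t\big(2K+\sum_{s\in O_t}p_t^\top\hell_s\big)$. For $y\ge0$ we have $1-e^{-y}\le\log(1+y)$, as one sees by comparing derivatives. So for $X_t=1-e^{-Y_t}-y_t$, the conditional mean of $e^{X_t}$ is at most $(1+y_t)e^{-y_t}\le1$. With probability at least $1-\delta/2$, the last sum in \eqref{eq:hp1} is thus at most $y_{1:T}+\log(2/\delta)$, and then
\begin{equation}
\label{eq:hp2}
\sum_{t=1}^T\ell_{t,A_t}\le\sum_{s=1}^T\alpha_s^\top\hell_s+\frac{\log(K)}{\eta_T}+2K\eta_{1:T}+\log(2/\delta),
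\qquad
\alpha_{s,i}=\I{i=A^\star}+\sum_{t\in D_s}\eta_tp_{t,i}.
\end{equation}

Next reveal the seeds in increasing order of $s+d_s$, breaking ties by index. By \eqref{eq:seeds}, $\alpha_s$, $p_s$ and $\eta_s$ are known before $\xi_s$ is revealed. With $b=(\underline{\eta}^{-1}+d^\star)/2$ we have $\alpha_{s,i}\le1+d^\star\eta_s\le2b\eta_s$. We now repeat the calculation of \citet[Lemma~1]{Neu15}. For $u=\alpha_{s,A_s}\ell_{s,A_s}/(b\,p_{s,A_s})$,
\[
\frac{\alpha_s^\top\hell_s}{b}=\frac{u}{1+\eta_s/p_{s,A_s}}\le\frac{u}{1+u/2}\le\log(1+u).
\]
The conditional mean of $u$ is $\alpha_s^\top\ell_s/b$, so that of $\exp\big(\alpha_s^\top(\hell_s-\ell_s)/b\big)$ is at most $1$. With probability at least $1-\delta/2$, therefore,
\[
\sum_{s=1}^T\alpha_s^\top\hell_s
\le\sum_{s=1}^T\alpha_s^\top\ell_s+b\log(2/\delta)
\le\ell_{1:T,A^\star}+\sum_{t=1}^T\eta_t\tau_t+b\log(2/\delta).
\]
A union bound with \eqref{eq:hp2} finishes the proof.
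\end{proof}

\begin{remark}
GJ apply Neu's lemma with coefficients that involve later actions, whereas the lemma requires coefficients known before the draw. Our first step replaces those actions by their distributions, and the arrival order then supplies the required measurability.
\end{remark}

\section{Adapting to the data as well}
\label{sec:data}

Theorem~6.2 of GJ states that the regret of their algorithm \dedaexp is at most
\begin{equation}
\label{eq:gj}
4(d^\star)^2+6d^\star+2+(2+\sqrt2)\sqrt{\log(K)\sum_{t=1}^T\Big(\sum_{s\in O_t\cup D_t}\EE{\ell_{s,A_s}\ell_{t,A_s}}+\sum_{i=1}^K\ell_{t,i}\Big)}.
\end{equation}
That algorithm uses implicit exploration, and the proof omits the resulting bias $\ell_{t,A_t}-p_t^\top\hell_t$. Appendix~\ref{app:example} shows that its regret can exceed \eqref{eq:gj}. We obtain the bound with unbiased estimates ($\gamma_t=0$) and a different step size.

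Let $r_t=\ell_{t,A_t}(1-e^{-\eta_tU_t})\in[0,1]$ be the cost of removing the discount in \eqref{eq:key}. It can be computed once the feedback of rounds $1,\dots,t$ has arrived. Let $n_t\in\{0,\dots,t-1\}$ be the largest $n$ such that all of the rounds $1,\dots,n$ appear in $\cH_t$, and set
\begin{equation}
\label{eq:tuning}
\eta_t=\frac{\log(K)}{1+r_{1:n_t}}.
\end{equation}
This is a function of $\cH_t$, and it is non-increasing in $t$. The form of the rule and the squaring step below come from AdaHedge \citep{REGK14}. \citet{HS20} used AdaHedge for bandits, and \citet{Fla21} extended it to delayed full-information feedback.

\begin{theorem}
\label{thm:data}
With the step sizes \eqref{eq:tuning}, for every arm $A^\star$,
\[
R_T(A^\star)\le1+4d^\star+2\sqrt{2\log(K)\sum_{t=1}^T\Big(\sum_{s\in O_t}\EE{\ell_{s,A_t}\ell_{t,A_t}}+\sum_{i=1}^K\ell_{t,i}^2\Big)},
\]
and the right side is at most \eqref{eq:gj}.
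\end{theorem}

\begin{proof}
Let $V=\sum_t\ell_{t,A_t}U_t$, so that $\sum_tr_t/\eta_t\le V$. Since $t-n_t\le d^\star+1$, we have $r_{1:t}\le\log(K)/\eta_t+d^\star$. Hence
\[
(r_{1:T})^2\le2\sum_{t=1}^Tr_t\,r_{1:t}\le2V\log(K)+2d^\star r_{1:T},
\]
which gives $r_{1:T}\le2d^\star+\sqrt{2V\log(K)}$. By \eqref{eq:key} and Jensen's inequality,
\[
R_T(A^\star)\le\EE{\frac{\log(K)}{\eta_T}+r_{1:T}}\le1+2\EE{r_{1:T}}\le1+4d^\star+2\sqrt{2\log(K)\EE{V}}.
\]
Averaging over one seed at a time, as in the proof of Theorem~\ref{thm:main}, shows that $\EE{V}$ is the sum over $t$ in the statement.

For the last claim, exchange the names of $s$ and $t$. The double sum becomes $\sum_t\sum_{s\in D_t}\EE{\ell_{s,A_s}\ell_{t,A_s}}$, which is part of the one in \eqref{eq:gj}. Finally, $\ell_{t,i}^2\le\ell_{t,i}$ and $2\sqrt2\le2+\sqrt2$.
\end{proof}

\section{Conclusions}

The main theorem of GJ follows from the power-mean inequality, the mean value theorem and the unbiasedness of the loss estimates. Keeping the effect of the delays as an exponential discount also shortens the extensions. The cost of removing the discount is at most $1$ per round, it concentrates without further assumptions, and the learner can use it to tune the step size. We have not revisited GJ's skipping theorem, which they deduce from their tuned bounds using results of \citet{ZS20}. We leave open whether $\underline{\eta}$ in Theorem~\ref{thm:hp} can be replaced by a loss-dependent $\eta_T$.

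\appendix

\section{A counterexample for \dedaexp}
\label{app:example}

This appendix explains why Section~\ref{sec:data} changes the algorithm. None of the proofs above depends on it.

Take $K=2$, no delays, an even horizon $T$, and $\ell_t=(\epsilon/2,\epsilon)$ for all $t$, where $\epsilon=T^{-1/2}$. Then \eqref{eq:gj} is $O(T^{1/4})$. We show that \dedaexp has regret at least $\sqrt T/72$ against arm $1$.

Without delays, \dedaexp (GJ, Algorithm~1) is the rule \eqref{eq:alg} with
\[
\frac1{\gamma_t}=\frac1{\eta_t}=\frac{2}{\log2}+\sqrt{\frac{B_t}{\log2}},
\qquad
B_t=2\sum_{s<t}p_{s,A_s}\hell_{s,A_s}^{\,2}.
\]
The step sizes are non-increasing and smaller than $1/2$. From $p/(p+\eta)^2\le1/(4\eta)$ we get $B_t\le T\epsilon^2/(2\eta_t)=1/(2\eta_t)$. Therefore
\[
1\le\frac{2\eta_t}{\log2}+\sqrt{\frac{\eta_t}{2\log2}},
\]
which forces $\eta_t>1/5$. So each play of arm $1$ adds at least $\epsilon/3$ to its estimated total, and each play of arm $2$ adds at most $5\epsilon$ to its own.

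Let $N$ be the total number of plays of arm $2$. If $N\le T/32$, then arm $1$ has been played at least $15T/32$ times before any round $t>T/2$. In those rounds $z_{t,1}\ge5\epsilon T/32\ge z_{t,2}$, and so $p_{t,2}\ge1/2$. By Markov's inequality,
\[
\EE{N}=\sum_{t=1}^T\EE{p_{t,2}}\ge\frac T4\,\mathbb{P}\left(N\le T/32\right)\ge\frac T4-8\EE{N}.
\]
Hence $\EE{N}\ge T/36$ and $R_T(1)=\epsilon\,\EE{N}/2\ge\sqrt T/72$, which exceeds \eqref{eq:gj} for large $T$.

\end{document}
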